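# Sketching Coverage Valuations with Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Two classes of valuations on $n$ items are known to have essentially exact sketches of polynomial size. In a *coverage* valuation every item covers a fixed set of points. In an *OXS* valuation every item chooses one slot from a list. We ask what happens when the two features meet: every item chooses one *set* from a menu, and a bundle is worth the largest weight that its items can cover together. We call these *menu valuations*.

We show that the best sketching ratio for this class is $n^{\Theta(1)}$:

1. Menu valuations have no $n^{1/72}$-sketches, even over an unweighted universe of polynomial size. Every constant approximation ratio requires $2^{n^{\Omega(1)}}$ bits.

2. Every menu valuation has an $O(n^{1/4}\log n)$-sketch. This is better than what is possible for submodular functions, although menu valuations need not be submodular.

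We also consider a submodular subclass, the valuations of an OXS bidder who buys goods in $n$ lots. Approximating these within a factor $\alpha$ requires $\exp(\Omega(\log^2 n/\log\alpha))$ bits, so they have no $n^{o(1)}$-sketches. All bounds are information-theoretic.

## 1 Introduction

Let $N$ be a set of $n$ items. A *valuation* is a monotone function $f:2^N\to\mathbb R_+$ with $f(\emptyset)=0$. A function $g$ is an *$\alpha$-approximation* of $f$ if $f(S)/\alpha\le g(S)\le f(S)$ for every bundle $S$. It is an *$\alpha$-sketch* if it also has a description of $\mathrm{poly}(n)$ bits.[^1]

Badanidiyuru, Dobzinski, Fu, Kleinberg, Nisan and Roughgarden [1] studied this notion across the complement-free hierarchy of [13]. The classes they consider fall into two groups. For XOS and subadditive valuations the best ratio is $\tilde\Theta(\sqrt n)$, and submodular valuations have a lower bound of $\tilde\Omega(n^{1/3})$ by the work of Balcan and Harvey [3]. In contrast, coverage valuations have $(1+\epsilon)$-sketches, and OXS valuations have exact ones.

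The last two classes are easy for unrelated reasons. A coverage valuation is a sum over points, and the sum can be sampled. An OXS valuation is the maximum weight of a matching of the items into slots, and each item needs only its $n$ best slots. Thus an item may serve many points, or it may have many alternative uses. Do good sketches survive if it does both? A camera that can be aimed in many directions, and sees many locations in each, is an item of this kind.

**Definition 1.1.** *Let $\Omega$ be a finite set of points with positive weights $w$. For each item $i$ let $\mathcal M_i\subseteq 2^\Omega$ be a family of* options*, which includes the empty set. The corresponding* menu valuation *is*
$$f(S)=\max\Big\{w\Big(\bigcup_{i\in S}M_i\Big)\ \Big|\ M_i\in\mathcal M_i\text{ for all } i\in S\Big\}.$$

A menu valuation is a maximum of coverage functions, and is therefore XOS. Evaluating it is the maximum coverage problem with group budgets [5].

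There is also a hybrid that remains submodular. Let $v$ be an OXS valuation on any number of goods, and let the goods be packed into disjoint lots $G_1,\dots,G_n$. We call $f(S)=v(\bigcup_{i\in S}G_i)$ a *lot valuation*. Lots of size one give the OXS valuations, and goods that fit only one slot give the coverage valuations.

Every lot valuation is a menu valuation. The options of item $i$ are the matchings of $G_i$ into the slots, where an edge of weight $t$ at slot $y$ covers the segment $\{y\}\times(0,t]$. Cutting the segments at the edge weights makes the universe finite.

Our main result is that choices destroy the sketches of coverage valuations. Approximating menu valuations within $n^{1/72}$ requires $n^{\Omega(\log\log n)}$ bits (Theorem 3.1). For a constant ratio $\alpha\ge2$ the required size is $\exp(n^{\Omega(1/\log\alpha)})$ (Theorem 3.2). Even lot valuations have no $n^{o(1)}$-sketches, and a constant ratio costs $n^{\Omega(\log n)}$ bits for them (Theorem 3.3).

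We complement this with an upper bound. The items can fix their options at random *before* the bundle is known, so that every bundle keeps an $\Omega(n^{-1/4}/\log n)$ fraction of its value in expectation (Theorem 2.1). This gives $O(n^{1/4}\log n)$-sketches for both classes, where the XOS bound of [1] gives $O(\sqrt n)$. The result is about existence: by [1, Theorem 3.3], polynomially many value and demand queries cannot find such a sketch even for OXS valuations.

We do not determine the exact exponent for menu valuations, which lies between $1/72$ and $1/4$. For lot valuations it remains open whether $n^\epsilon$-sketches exist for every $\epsilon>0$.

To our knowledge, sketches of these two classes have not been studied before. The general upper bounds come from [12, 1] and were simplified by Cohavi and Dobzinski [7]. Balcan et al. [2] studied the learning of OXS and XOS valuations. Devanur et al. [8] studied approximation by coverage functions and its connection to the coverage sketch of [1]. Recent work gives nearly tight sizes for coverage sketches [6] and for sparsifiers of sums of submodular functions [4]. Those results compress sums, and do not apply to the maximum in Definition 1.1.

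### 1.1 The Effect of Choices: a Brief Overview

For the upper bound we use the minimax theorem and fix a distribution on bundles. Each item adopts the option that it would use in a random bundle containing it. This can fail only if two things happen together. An item must rarely cover the points that it covers in the optimum, and the points that it does cover must be covered by many other items as well. An entropy inequality charges both effects to the $\log n$ bits that name an item. The first effect is charged once and the second three times, which gives the exponent $1/4$.

For a lower bound we need superpolynomially many bundles whose values can be switched between high and low independently. To make a bundle high, we give its items disjoint options. Every item lies in many other bundles, and it can use the new option there too. So the options must collide heavily in all other bundles, even when different items borrow them from different high bundles.

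Our solution takes the items to be pairs of strings of length $d=\Theta(\log n)$. A bundle consists of the pairs in which the second string is a fixed rearrangement of the first. A point displays about half of each string. With the right rearrangement the two halves are complementary, so the point identifies the item and there are no collisions. With a wrong one they miss about a quarter of the symbols, so polynomially many items display the same point. This contrast between complementary and unrelated halves is familiar from partition systems [9]. The use of rearrangements provides the count we need, since $d!$ exceeds every fixed power of $n$.

## 2 Approximating Menu Valuations by Coverage Functions

A *plan* $p$ fixes one option for each item. It defines a coverage function $f_p\le f$. In this section $n\ge 2$ and logarithms are binary.

**Theorem 2.1.** *For every menu valuation $f$ there is a distribution on plans such that*
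$$\mathbb E[f_p(S)]\ge \frac{f(S)}{O(n^{1/4}\log n)}\qquad\text{for all }S\subseteq N.$$
*Consequently $f$ has an $O(n^{1/4}\log n)$-sketch.*

The consequence holds because an average of coverage functions is a coverage function, and every coverage function has a $2$-sketch [1, Section 4].

We begin with the entropy inequality. Its proof uses conditionally independent copies, as in the work of Zhang and Yeung [15].

**Lemma 2.1.** *Let $B,J,X$ be finite random variables. Draw $X'$ from the law of $X$ given $J$, conditionally independently of $(B,X)$. Then*
$$3\,\big(I(B;X')-I(B;X)\big)+I(B;X\mid J)\le H(J).$$

*Proof.* Also draw $B'$ from the law of $B$ given $J$, conditionally independently of everything else. Put $\beta=I(B;X')=I(B';X)=I(B';X')$. The chain rule gives, for any three variables,
$$I(Z;U)+I(Z;V)+I(U;V\mid Z)=I(Z;U,V)+I(U;V).$$
Apply this with $(Z,U,V)$ equal to $(B',B,X)$, to $(X',B,B')$, and to $(J,B,X)$. Using data processing in the first two cases, we get
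$$\begin{aligned}
I(B;B')+\beta&\le I(B;J)+I(B;X),\\
2\beta&\le I(X;J)+I(B;B'),\\
I(B;J)+I(X;J)+I(B;X\mid J)&\le H(J)+I(B;X).
\end{aligned}$$
Their sum is $3\beta+I(B;X\mid J)\le H(J)+2I(B;X)$, which implies the lemma. ∎

We turn to the theorem. We may assume that the menus are closed under taking subsets. Apply the minimax theorem to the payoff $f_p(S)/f(S)$, over the bundles with $f(S)>0$. It then suffices to consider weights $\nu(S)\ge0$ with $\sum_S\nu(S)f(S)=1$, and to find a plan with
$$\sum_S\nu(S)f_p(S)=\Omega\big(n^{-1/4}/\log n\big). \tag{2.1}$$
Fix $\nu$, and disregard the bundles with $\nu(S)=0$.

**Definition 2.1.** *A* system *consists of options $M_{S,i}\in\mathcal M_i$, one for each $S$ and each $i\in S$, that are pairwise disjoint for every fixed $S$. A pair $(S,i)$ is* active *if $M_{S,i}\ne\emptyset$. Put*
$$\nu_i=\nu\{S:(S,i)\text{ is active}\},\qquad q_i(x)=\frac{\nu\{S: x\in M_{S,i}\}}{\nu_i},\qquad \ell_S(x)=\sum_{i:\,(S,i)\text{ active}}q_i(x),$$
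*where items with $\nu_i=0$ are ignored. The* mass *and the* value *of the system are*
$$Z=\sum_{S,i}\nu(S)\,w(M_{S,i}),\qquad V=\sum_{S,x}\nu(S)\,w(x)\min\{1,\ell_S(x)\}.$$
*The system is* regular *if every nonzero $q_i(x)$ is at least $1/n$ and, for each $i$, the weights of the nonempty sets $M_{S,i}$ are within a factor $4$ of one another.*

Inequality (2.1) follows at once from the next three claims.

**Claim 2.1.** *For every system, some plan satisfies $\sum_S\nu(S)f_p(S)\ge(1-1/e)V$.*

*Proof.* Let each item $i$ independently choose an active pair $(S,i)$ with probability $\nu(S)/\nu_i$, and adopt the option $M_{S,i}$. Item $i$ then covers $x$ with probability $q_i(x)$. A bundle $S$ covers $x$ with probability at least $1-e^{-\ell_S(x)}\ge(1-1/e)\min\{1,\ell_S(x)\}$. ∎

**Claim 2.2.** *Let $L=\lceil\log 2n\rceil$. There is a system of value at least $1/(8L)$, or a regular system of mass at least $1/(8L)$.*

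*Proof.* Start from an optimal choice of disjoint options for each bundle. This system has mass $1$. Empty every $M_{S,i}$ of weight at most $f(S)/(2n)$, which loses mass at most $1/2$.

Each remaining set has weight in $(f(\{i\})/(2n),f(\{i\})]$. Its weight therefore lies in $(2^{-j}f(\{i\}),2^{1-j}f(\{i\})]$ for some $j\in\{1,\dots,L\}$. Keep only the sets with the value of $j$ that carries the most mass, and put $a_i=2^{-j}f(\{i\})$. Denote the parameters of this system by $\nu_i^0,q_i^0,Z_0,V_0$. We have $Z_0\ge1/(2L)$.

Now apply the following rules for as long as possible.

1. If $0<w(M_{S,i})<a_i/2$, empty $M_{S,i}$.
2. If $0<\nu\{S:x\in M_{S,i}\}<\nu^0_i/n$, delete $x$ from $M_{S,i}$ for all $S$.

The process stops at a regular system. Rule 1 applies at most once to each set and removes less than half of its initial weight. In total it removes mass at most $Z_0/2$. Rule 2 applies at most once to each pair $(i,x)$. In total it removes mass at most
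$$\sum_{i,x}w(x)\,\nu_i^0\min\{q_i^0(x),1/n\}=\sum_{S,x}\nu(S)w(x)\sum_{i:\,(S,i)\text{ initially active}}\min\{q_i^0(x),1/n\}\le V_0 .$$
Hence either $V_0\ge Z_0/4$, or the final mass is at least $Z_0/4$. ∎

**Claim 2.3.** *Every regular system of positive mass satisfies $V\ge Zn^{-1/4}/80$.*

*Proof.* Let $(B,J,X)$ equal $(S,i,x)$ with probability $\nu(S)w(x)/Z$ whenever $x\in M_{S,i}$, and let $X'$ be as in Lemma 2.1. Put $m_i=\sum_S\nu(S)w(M_{S,i})/\nu_i$. Then
$$\Pr(X=x\mid J=i)=w(x)q_i(x)/m_i,$$
and by regularity $w(M_{S,i})/m_i\in[1/4,4]$ for every active pair. It follows that
$$I(B;X\mid J)=\mathbb E\log\frac{m_J}{w(M_{B,J})\,q_J(X)}\ \ge\ \mathbb E\log\frac1{q_J(X)}-2,$$
and that
$$\frac{\nu(S)w(x)\ell_S(x)}{4Z}\le\Pr(B=S,X'=x)\le\frac{4\,\nu(S)w(x)\ell_S(x)}{Z}. \tag{2.2}$$

By disjointness, $\Pr(B=S,X=x)$ equals $\nu(S)w(x)/Z$ whenever it is nonzero. Since $X$ and $X'$ have the same law, $\log(\nu(B)w(X))$ and $\log(\nu(B)w(X'))$ have the same expectation. Writing $\ell=\ell_B(X')$, we obtain from (2.2)
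$$I(B;X')-I(B;X)=H(B,X)-H(B,X')\ge\mathbb E\log\ell-2.$$
Lemma 2.1 now gives
$$3\,\mathbb E\log\ell+\mathbb E\log\frac1{q_J(X)}\le\log n+8 .$$
So one of these two expectations is at most $\frac14\log n+2$.

Suppose it is the second. Each pair $(S,x)$ has at most one $i$ with $x\in M_{S,i}$, and for that $i$ we have $\min\{1,\ell_S(x)\}\ge q_i(x)$. By Jensen's inequality, $V\ge Z\,\mathbb E[q_J(X)]\ge Zn^{-1/4}/4$.

Suppose it is the first, and let $\delta=\Pr(\ell<1)$. Regularity gives $\ell\ge q_J(X')\ge1/n$, so $\mathbb E\log\max\{1,\ell\}\le(\frac14+\delta)\log n+2$. By (2.2) and Jensen's inequality,
$$V\ge\frac Z4\,\mathbb E\Big[\frac1{\max\{1,\ell\}}\Big]\ge\frac Z4\max\Big\{\delta,\ \frac{n^{-1/4-\delta}}4\Big\}.$$
If $\delta\le n^{-1/4}$ then $n^\delta\le e^{4/e}<5$. The maximum is therefore always at least $n^{-1/4}/20$. ∎

This completes the proof of Theorem 2.1.

## 3 Lower Bounds

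All three lower bounds use the counting argument of [1, Lemma 3.1], in the following form. Throughout, $n$ is sufficiently large, and we pad the ground set with worthless items when necessary.

**Lemma 3.1.** *Let $(A_z)_{z\in C}$ be bundles and let $h>\alpha\ell$. Suppose that for every $D\subseteq C$ a class contains a valuation $f_D$ with $f_D(A_z)\ge h$ for $z\in D$ and $f_D(A_z)\le\ell$ for $z\notin D$. Then $\alpha$-approximating the class requires at least $|C|$ bits.*

*Proof.* Any $\alpha$-approximation $g$ of $f_D$ determines $D=\{z: g(A_z)>\ell\}$. ∎

### 3.1 A Polynomial Lower Bound for Menu Valuations

**Theorem 3.1.** *Approximating menu valuations within a factor $n^{1/72}$ requires $n^{\Omega(\log\log n)}$ bits. This holds even for unweighted universes of size $\mathrm{poly}(n)$.*

We first need many permutations that are far from one another.

**Lemma 3.2.** *There is a set $C$ of at least $d^{\,d/100}4^{-d}$ permutations of $[d]$ such that $\tau^{-1}\sigma$ has at most $d/100$ cycles for all distinct $\sigma,\tau\in C$.*

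*Proof.* Let $c(\pi)$ be the number of cycles of $\pi$, including fixed points. The standard generating function for cycles gives
$$\sum_\pi d^{\,c(\pi)}=d(d+1)\cdots(2d-1)\le4^d\,d!.$$
So at most a $4^dd^{-d/100}$ fraction of the permutations have more than $d/100$ cycles. Choose $C$ greedily. ∎

Let $q=2^{12}$ and $d=\lfloor(\log_2 n)/24\rfloor$. The items are the $q^{2d}\le n$ pairs $(a,b)\in[q]^d\times[q]^d$. For $\sigma\in C$ define the bundle
$$A_\sigma=\{(a,b): b_{\sigma(j)}=a_j\text{ for all }j\in[d]\},$$
which has $q^d$ items.

A point is a tuple $(T,T',u,u')$ with $T,T'\subseteq[d]$, $|T|+|T'|=d$, $u\in[q]^T$ and $u'\in[q]^{T'}$. Every point has weight $1$. Write $\bar T=[d]\setminus T$. In the valuation $f_D$, the item $(a,b)$ has the following option for each $\sigma\in D$:
$$M_\sigma(a,b)=\big\{\,(T,\ \sigma(\bar T),\ a|_T,\ b|_{\sigma(\bar T)})\ :\ T\subseteq[d]\,\big\}.$$
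Each such option has $2^d$ points. Put $h=2^dq^d$.

**Claim 3.1.** *If $\sigma\in D$ then $f_D(A_\sigma)=h$.*

*Proof.* Let every item of $A_\sigma$ use its option $M_\sigma$. For $(a,b)\in A_\sigma$, the restriction $b|_{\sigma(\bar T)}$ determines $a|_{\bar T}$. Each point of $M_\sigma(a,b)$ therefore determines $a$, and the $q^d$ options are disjoint. ∎

**Claim 3.2.** *If $\tau\in C\setminus D$ then $f_D(A_\tau)\le 2^{1-0.339d}\,h$.*

*Proof.* Let the items of $A_\tau$ choose arbitrary options. Define the *defect* of a point $(T,T',u,u')$ to be the symmetric difference
$$\Delta=\bar T\,\triangle\,\tau^{-1}(T').$$
We count the covered points according to the size of their defect. Put $\kappa=\frac35\cdot5^{1/6}<2^{-0.349}$.

First consider the points with $|\Delta|>d/6$. For $(a,b)\in A_\tau$, the pair $(a|_T,b|_{T'})$ depends only on the symbols of $a$ in $T\cup\tau^{-1}(T')$. Since $|\bar T|=|T'|$, this union has exactly $d-|\Delta|/2$ elements. Hence the whole bundle covers at most $q^{d-|\Delta|/2}=q^d64^{-|\Delta|}$ points with a given pair $(T,T')$. That pair is determined by $T$ and $\Delta$. The number of covered points of this kind is therefore at most
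$$2^dq^d\sum_{j>d/6}\binom dj64^{-j}\le h\Big(\frac5{64}\Big)^{d/6}\sum_j\binom dj5^{-j}=h\kappa^d .$$

Now consider the points with $|\Delta|\le d/6$. Fix an item and its option $M_\sigma$, where $\sigma\in D$, and put $\pi=\tau^{-1}\sigma$. The point of this option indexed by $T$ has defect $\bar T\triangle\pi(\bar T)$. The map $R\mapsto R\triangle\pi(R)$ is linear over $\mathbb F_2$, and its kernel consists of the unions of cycles of $\pi$. Since $\sigma\ne\tau$, each defect arises from at most $2^{d/100}$ sets $T$. The option thus contains at most
$$2^{d/100}\sum_{j\le d/6}\binom dj\le2^{d/100}\,5^{d/6}\sum_j\binom dj5^{-j}=2^{d/100}\,2^d\kappa^d$$
points of this kind.

Summing over the $q^d$ items and adding the first count gives $f_D(A_\tau)\le(1+2^{d/100})\kappa^dh$. ∎

*Proof of Theorem 3.1.* For large $n$ we have $n^{1/72}\le2^{(d+1)/3}<2^{0.339d-1}$. Lemma 3.1 applies, and $|C|=2^{\Omega(d\log d)}=n^{\Omega(\log\log n)}$. The universe has at most $4^dq^d\le n$ points. ∎

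**Remark.** Long menus are essential. If each menu has polynomially many options, one can sketch the coverage function whose items are the pairs (item, option), and maximize over the sketch. This gives a $(1+\epsilon)$-sketch.

### 3.2 Constant Ratios Require Exponential Size

In this subsection and the next, $C_K\subseteq\{-1,1\}^K$ denotes a code with at least $e^{K/8}$ words and minimum distance at least $K/4$. It can be chosen greedily, because a Hamming ball of radius $K/4$ contains at most an $e^{-K/8}$ fraction of the cube.

**Theorem 3.2.** *There is a constant $c>0$ such that, for $2\le\alpha\le n^{c/\log\log n}$, approximating menu valuations within a factor $\alpha$ requires $\exp(n^{c/\log\alpha})$ bits.*

*Proof.* Choose an integer $r=\Theta(\log\alpha)$ with $e^{r/192}>14\alpha\sqrt r$, and let $K=\lfloor n^{1/r}/2\rfloor$. If $c$ is small enough, then $K\ge2r$ and $K/8\ge n^{c/\log\alpha}$.

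A *partial word* is an element of $\{-1,1,*\}^K$. The items are the partial words with exactly $r$ entries different from $*$. There are at most $(2K)^r\le n$ of them. For $z\in C_K$, let $A_z$ consist of the $\binom Kr$ items that are consistent with $z$.

The points are all the partial words. Their weights form the product distribution in which each entry equals $1$ with probability $r/K$ and $-1$ with probability $r/K$. Let $x\wedge z$ be the partial word that keeps the entries on which $x$ and $z$ agree, and let $|x\wedge z|$ be the number of these entries. In $f_D$, the item $i$ has the option
$$M_z(i)=\{x: x\wedge z=i\}$$
for each $z\in D$ with $i\in A_z$. All these options have the same weight $(r/K)^r(1-r/K)^{K-r}$.

If $z\in D$, the options $M_z(i)$ for $i\in A_z$ are disjoint. Their total weight is $\mu=\Pr(\mathrm{Bin}(K,r/K)=r)$. This binomial distribution has mean and mode $r$ and variance at most $r$, so Chebyshev's inequality gives $\mu\ge1/(7\sqrt r)$.

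Now let $y\in C_K\setminus D$. By the Chernoff bound, the set $Y=\{x:|x\wedge y|\ge9r/8\}$ has weight at most $e^{-r/192}$. Take any $i\in A_y$ and any option $M_z(i)$, and condition on $x\in M_z(i)$. Then $x$ agrees with $y$ on the $r$ entries specified by $i$. There are at least $K/4$ further entries on which $y$ differs from $z$. On each of them $x$ agrees with $y$ independently, with probability at least $r/K$.

By the Chernoff bound, at most an $e^{-r/32}$ fraction of the weight of $M_z(i)$ lies outside $Y$. Therefore
$$f_D(A_y)\le e^{-r/192}+\mu e^{-r/32}\le2e^{-r/192}<\mu/\alpha .$$
Lemma 3.1 gives a lower bound of $|C_K|\ge e^{K/8}$ bits. ∎

### 3.3 A Lower Bound for Lot Valuations

The goods in a lot choose their slots separately, so a lot can combine the best parts of many options. The previous constructions do not withstand this. We use instead translations along nearly orthogonal vectors, an idea from the Ruzsa–Szemerédi graphs of [10, 11].

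**Theorem 3.3.** *There is a constant $c>0$ such that, for $2\le\alpha\le n^c$, approximating lot valuations within a factor $\alpha$ requires $\exp(c\log^2n/\log\alpha)$ bits. In particular, lot valuations have no $n^{o(1)}$-sketches.*

Set
$$K=\Big\lfloor\frac{\ln^2n}{600\ln(20\alpha)}\Big\rfloor,\qquad k=\lceil n^{1/3}\rceil,\qquad\theta^2=\frac{\ln n}{3K},\qquad\lambda=\theta\sqrt{\ln n}.$$
For small $c$ we have $K\ge\ln n$, so $\theta\le1$. Also $e^{-\lambda^2/200}\le1/(20\alpha)$. Scale the words of $C_K$ to unit length, so that distinct words satisfy $\langle y,z\rangle\le1/2$.

Write $\mathcal N(m,s)$ for the Gaussian on $\mathbb R^K$ with mean $m$ and covariance $s$ times the identity, and let $Q=\mathcal N(0,1+\theta^2)$. We identify distributions with their densities. The next lemma is a second-moment version of Wyner's soft covering argument [14].

**Lemma 3.3.** *There are vectors $v_1,\dots,v_n\in\mathbb R^K$, a set $C\subseteq C_K$ with $|C|\ge|C_K|/2$, and bundles $(A_z)_{z\in C}$ of size $k$, such that for every $z\in C$:*

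1. *$\lambda\le\langle v_i,z\rangle\le1.2\lambda$ for all $i\in A_z$.*
2. *The mixture $P_z=\frac1k\sum_{i\in A_z}\mathcal N(v_i-\langle v_i,z\rangle z,\,1)$ satisfies $\int\min\{P_z,Q\}\ge1/9$.*

*Proof.* Draw the $v_i$ independently from $\mathcal N(0,\theta^2)$, and fix $z\in C_K$. Each index satisfies the inequalities in (1) with probability $n^{-1/2-o(1)}$. With probability $1-o(1)$ at least $k$ indices do, and we let $A_z$ be the first $k$ of them. Condition on all the inner products $\langle v_i,z\rangle$. The components of the $v_i$ orthogonal to $z$ remain independent Gaussians.

Put $s=1+\theta^2$, and let $\varphi_t$ be the centered normal density on $\mathbb R$ with variance $t$. Completing the square gives
$$\int\frac{\varphi_1(u-m)^2}{\varphi_s(u)}\,du=\frac s{\sqrt{2s-1}}\,e^{m^2/(2s-1)}. \tag{3.1}$$
When $m$ has density $\varphi_{\theta^2}$, the expectation of (3.1) is $s$, and the expectation of $\varphi_1(u-m)$ is $\varphi_s(u)$.

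Expand $\mathbb E\int P_z^2/Q$ as an average over pairs $i,j\in A_z$, in an orthonormal basis that contains $z$. The direction $z$ contributes the factor $s/\sqrt{2s-1}\le2/\sqrt3$. Each other direction contributes $s$ if $i=j$ and $1$ otherwise. Since $s^{K-1}\le e^{\theta^2K}\le k$,
$$\mathbb E\int\frac{P_z^2}Q\le\frac2{\sqrt3}\Big(1+\frac{s^{K-1}}k\Big)<3 .$$
By Markov's inequality, with probability at least $1/2$ the bundle $A_z$ exists and $\int P_z^2/Q\le8$. In that case Jensen's inequality gives
$$\int\min\{P_z,Q\}\ge\int\frac{P_z}{1+P_z/Q}\ge\frac19.$$
Some choice of the vectors achieves this for at least half of the words $z$. ∎

*Proof of Theorem 3.3.* For $u\in\mathbb R^K$ define
$$L(u)=\{y\in C:\langle u,y\rangle\ge0.9\lambda\},\qquad R(u)=\{y\in C:\langle u,y\rangle\ge0.3\lambda\}.$$
For each $D\subseteq C$ we build a finite transportation problem.

- Lot $i$ has a type of good $(i,L)$ for each $L\subseteq C$. Its supply is the probability that $L(u)=L$ for $u\sim\mathcal N(v_i,1)$.
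- There is a type of slot for each $R\subseteq C$. Its capacity is $k$ times the probability that $R(u)=R$ for $u\sim Q$.
- Goods of type $(i,L)$ may be sent to slots of type $R$ exactly when $L\setminus D\subseteq R$.

Let $F_D(S)$ be the largest amount that can be sent from the lots in $S$.

Suppose $z\in D$. For $i\in A_z$ and $u\sim\mathcal N(v_i,1)$, put $u'=u-\langle v_i,z\rangle z$. Every $y\in C\setminus\{z\}$ satisfies $\langle u',y\rangle\ge\langle u,y\rangle-0.6\lambda$. Hence $L(u)\setminus\{z\}\subseteq R(u')$, and we may send the supply that corresponds to $u$ to the type $R(u')$.

Summed over $i\in A_z$, the laws of the vectors $u'$ give the measure $kP_z$. After discarding the excess at each type of slot, we obtain
$$F_D(A_z)\ge k\int\min\{P_z,Q\}\ge k/9 .$$

Suppose $y\in C\setminus D$. Every allowed pair of types has $y\notin L$ or $y\in R$. By the Gaussian tail bound, the lots in $A_y$ have total supply at most $ke^{-(0.1\lambda)^2/2}$ in types with $y\notin L$. The slots with $y\in R$ have total capacity at most $ke^{-(0.3\lambda)^2/4}$. Therefore
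$$F_D(A_y)\le2ke^{-\lambda^2/200}\le k/(10\alpha).$$

Finally, replace each type with supply or capacity $t$ by $\lfloor mt\rfloor$ goods or slots, and give every allowed edge the weight $1/m$. This defines a lot valuation $f_D\le F_D$. By the integrality of bipartite matchings, $f_D\to F_D$ as $m\to\infty$. For large $m$, Lemma 3.1 applies with $h=k/9.5$ and $\ell=k/(10\alpha)$. It gives a lower bound of $|C|\ge e^{K/8}/2$ bits. ∎

## 4 Consequences for Learning

In the PMAC model of [3], a learner sees the values of bundles drawn independently from an arbitrary distribution. With probability $1-\delta$ it must output a function that $\alpha$-approximates the valuation on a $1-\epsilon$ fraction of that distribution. Both of our exponents carry over to this model.

**Corollary 4.1.** *With unbounded computation, menu valuations can be PMAC-learned within a factor $O(n^{1/4}\log n)$ from polynomially many samples. Learning them within $n^{1/72}$, with $\epsilon=\delta=1/4$, requires $n^{\Omega(\log\log n)}$ samples.*

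*Proof.* By [1, Lemma 5.1], a class with $\alpha$-approximations of $s$ bits is learnable within $\alpha$ from $O((s+\log\delta^{-1})/\epsilon)$ samples. The first statement thus follows from Theorem 2.1.

For the second, use the valuations $f_D$ of Section 3.1 and the uniform distribution on the bundles $A_\sigma$. Suppose $m$ samples suffice. By averaging, we can fix the sampled bundles and the learner's coins so that it succeeds for at least $3/4$ of the sets $D\subseteq C$.

The observed values are integers between $0$ and $n^2$, so there are at most $(n^2+1)^m$ possible outputs. A successful output determines $D$ up to $|C|/4$ errors. Each output is therefore successful for at most an $e^{-|C|/8}$ fraction of the sets $D$. Hence $(n^2+1)^me^{-|C|/8}\ge3/4$, and $m=\Omega(|C|/\log n)=n^{\Omega(\log\log n)}$. ∎

[^1]: As in [1], upper bounds on sketch size assume that the nonzero values lie in a polynomially bounded range. Our lower bounds do not exploit numerical precision, since they only compare values with a fixed threshold. The time needed to evaluate a sketch is unrestricted.
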